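# MODIFIED PROBLEMS FOR ALGORITHMIC EQUIVALENCE: AN ORDER BARRIER FROM HESSIAN CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a coordinate map turns mirror flow into Euclidean gradient flow, the two discrete algorithms still differ by $O(\eta^2)$ in one step of size $\eta$. We determine how much of this error can be removed by giving mirror descent a new regularizer and a new objective. Our results concern smooth problems, interior balls, and small steps. An explicit modification reduces the error to $O(\eta^3)$. It is exact when the Hessian curvature of the regularizer vanishes, that is, for sums of exponentials and squares in affine coordinates. For every other regularizer admitting such a coordinate map, in dimension at least three and for generic objectives, no modification is exact. Moreover, the error is $\Omega(\eta^3)$ for every modified regularizer with condition number at most $\exp(\eta^{-2/3})$. Least squares under the square parameterization gains exactly one more order. With at least two samples and three variables, for almost all data, the optimal error is $\Theta(\eta^4)$ among regularizers with condition number at most $\exp(1/\eta)$.

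## 1 INTRODUCTION

Gradient flow on a reparameterized objective $f\circ q$ is mirror flow on $f$ when $q$ flattens the Hessian metric of the regularizer $R$ (Amid & Warmuth, 2020; Li et al., 2022). The standard example pairs $x_i=u_i^2/4$ with the entropy. Finite steps break the identity. Ghai et al. (2022) bounded the one-step discrepancy by $O(\eta^{3/2})$, and Barakat et al. (2026) improved this to $O(\eta^2)$. Both bounds allow projections and leave the mirror problem unchanged.

Anonymous (2027) shows that an exact finite-step map independent of the objective must be affine, and then asks whether the continuous map can be retained by modifying the problem. That work treats this question in one dimension. We study it in every dimension: is reparameterized gradient descent a mirror descent for *some* regularizer and *some* objective?

Two exact identities come close. Even et al. (2023) write gradient descent on diagonal linear networks as mirror descent with potentials that depend on the trajectory. Wang & Garg (2026) write mirror descent on a positive-definite quadratic as gradient descent on another loss in dual coordinates. Here the parameterization is prescribed, and one mirror problem must serve an open set of starting points.

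The answer is governed by the Hessian curvature tensor of Shima (2007). Riemannian curvature decides whether the continuous coordinate map exists locally. When it does, and the dimension is at least three, Hessian curvature decides whether the problem can be modified exactly for every objective.

Section 2 constructs the modified problem and identifies the exact cases. Section 3 gives the matching lower bound. Section 4 treats least squares, and Section 5 concludes. Formal statements and proofs appear in Appendix A in the same order.

## 2 CONSTRUCTING THE MODIFIED PROBLEM

Let $R$ and $f$ be smooth on an open convex set $\Omega\subset\mathbb R^d$, with $M=\nabla^2R\succ0$. We assume throughout that there is a smooth diffeomorphism $q$ from an open subset of $\mathbb R^d$ onto $\Omega$ with

$$Dq(u)^TM(q(u))Dq(u)=I.$$

In physical coordinates, a gradient step on $f\circ q$ is

$$F_\eta(x)=q\big(u-\eta Dq(u)^T\nabla f(x)\big),\qquad u=q^{-1}(x).$$

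### 2.1 Modified problems and their error

Fix an open ball $B$ with $\overline B\subset\Omega$. A *modified problem* on $B$ consists of a $C^2$ function $\widetilde R$ with positive-definite Hessian on a convex neighborhood of $\overline B$, and a function $\widetilde f\in C^1(B)$, such that

$$\widetilde F(x)=(\nabla\widetilde R)^{-1}\big(\nabla\widetilde R(x)-\eta\nabla\widetilde f(x)\big)$$

is defined on $B$. Its error and condition number are

$$\varepsilon=\sup_B|\widetilde F-F_\eta|,\qquad \kappa=\frac{\sup_B\lambda_{\max}(\nabla^2\widetilde R)}{\inf_B\lambda_{\min}(\nabla^2\widetilde R)}.$$

Both functions may depend arbitrarily on $R$, $f$, $B$, and $\eta$. Gradient descent always uses the original objective. The regularizer modification of Anonymous (2027, Appendix A.4.1) is the case $\widetilde f=f$. Our lower bounds include that case, while our constructions use the additional freedom.

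### 2.2 A midpoint formula

Define

$$\Psi=R-\frac\eta2f,\qquad R_\eta(F_\eta(x))=2R\Big(\frac{x+F_\eta(x)}2\Big)-\Psi(x),\qquad f_\eta=\frac{R_\eta-\Psi}{\eta}.\tag{1}$$

For small $\eta$,

$$R_\eta=R+\frac\eta2f+O(\eta^2),\qquad f_\eta=f+\frac\eta4\nabla f^TM^{-1}\nabla f+O(\eta^2).\tag{2}$$

The correction to the objective is the gradient penalty known from backward error analysis (Hairer et al., 2006; Barrett & Dherin, 2021). Combined with the change of regularizer, it gives error $O(\eta^3)$ (Theorem 1).

### 2.3 When the modification is exact

The leading error of (1) is determined by the Hessian curvature

$$Q_{ijkl}=\frac12\Big(\partial_{ijkl}R-\sum_{a,b}C_{ija}(M^{-1})_{ab}C_{bkl}\Big),\qquad C=\nabla^3R.$$

This tensor vanishes identically exactly when, up to an affine change of variables and an affine summand,

$$R(x)=\sum_{i\le k}e^{x_i}+\frac12\sum_{i>k}x_i^2\tag{3}$$

for some $0\le k\le d$. In that case (1) has no error at all (Theorem 2). For example, under $x_i=\log u_i$, small-step gradient descent on any smooth objective is locally an exact mirror descent, in every dimension.

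## 3 WHY THIRD ORDER IS OPTIMAL

Suppose that $d\ge3$ and that $Q$ does not vanish identically on $B$. For generic $f$ and small $\eta$, Theorem 7 shows that every modified problem satisfies

$$\varepsilon\ge c\min\Big\{\eta^3,\ \frac{\eta}{\log^3(2\kappa)}\Big\}.\tag{4}$$

Here generic means that a certain nonzero polynomial in the first five derivatives of $f$, at one point, does not vanish. Thus no modification is exact, and (1) has optimal order among those with $\kappa\le\exp(\eta^{-2/3})$.

The proof starts from the observation that $F_\eta$ is a mirror step for $\widetilde R$ exactly when $\nabla^2\widetilde R\,D(F_\eta^{-1})$ is symmetric. This is the equation for a convex entropy of a system of conservation laws (Friedrichs & Lax, 1971). It is locally solvable for two equations with distinct characteristic speeds (Lax, 1971), and overdetermined for three or more (Jenssen & Kogan, 2012).

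Overdetermination alone does not prove (4). The original regularizer solves the limiting equation at $\eta=0$, the first obstruction always vanishes, and for (3) they all vanish. We show that the obstruction carried by $Q$ survives, and we use convexity to turn it into a bound that needs no control of higher derivatives of $\widetilde R$.

## 4 LEAST SQUARES UNDER THE SQUARE PARAMETERIZATION

The most familiar example is not generic in the sense of Section 3. On the positive orthant, take

$$R(x)=\sum_ix_i\log x_i,\qquad q(u)_i=\frac{u_i^2}4,\qquad f(x)=\frac12|Zx-\beta|^2,\qquad Z\in\mathbb R^{n\times d}.\tag{5}$$

A polynomial correction to the entropy and the objective gives error $O(\eta^4)$. For every $n\ge2$ and $d\ge3$, almost every $(Z,\beta)$, every ball $B$, and small $\eta$, Theorem 8 also gives

$$\varepsilon\ge c\min\Big\{\eta^4,\ \frac{\eta}{\log^3(2\kappa)}\Big\}.\tag{6}$$

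This includes underdetermined regression, where $n<d$.

Since $\widetilde f$ is arbitrary, (6) also excludes an identity

$$\nabla h_1(F_\eta(x))=\nabla h_0(x)-\eta\nabla f(x)$$

on a ball, for $C^2$ potentials with $\nabla^2h_1\succ0$. Letting the potential vary with time is therefore insufficient for these problems. An exact description of this form must also depend on the starting point.

## 5 DISCUSSION AND CONCLUSION

In dimension at least three, the regularizers (3) are precisely those whose continuous equivalence can be made locally exact, for every objective and all small steps, by modifying the mirror problem. For the others, modification generically gains one order and no more, unless the condition number is exponentially large in a power of $1/\eta$.

The results concern one-step error at interior points, and the constants depend on the problem and the ball. We do not know whether the dependence on $\kappa$ in (4) and (6) can be removed. The lower bound (6) leaves open the case of a single sample.

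## A MATHEMATICAL FOUNDATIONS

The assumptions of Section 2 remain in force. We write $W=M^{-1}\nabla f$, use $\mathrm d$ for the exterior derivative, and identify a covector field $\alpha$ with $\sum_i\alpha_i\,\mathrm dx_i$. The *residual* of a pair $(\widetilde R,\widetilde f)$ is

$$e(x)=\nabla\widetilde R(F_\eta(x))-\nabla\widetilde R(x)+\eta\nabla\widetilde f(x).$$

If $\widetilde R$ is $C^2$-close to $R$ on a slightly larger ball, and $\eta$ and $e$ are small, then the modified step exists on $B$ and has error $O(\sup_B|e|)$.

### A.1 Constructing the Modified Problem

#### A.1.1 Consequences of flatness

We recall some standard identities (Duistermaat, 2001; Shima, 2007). The connection matrices of $M$ are $\Gamma_i=\frac12M^{-1}\partial_iM$, and

$$\partial_i\Gamma_j-\partial_j\Gamma_i+[\Gamma_i,\Gamma_j]=-[\Gamma_i,\Gamma_j].$$

The existence of $q$ makes $M$ flat, so the $\Gamma_i$ commute. Consequently $Q$ is totally symmetric. Writing $Q_{ij}$ for the matrix $(Q_{ijkl})_{kl}$, we have

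$$\partial_j\Gamma_i=M^{-1}Q_{ij}.\tag{7}$$

At a given point, choose affine coordinates with $M=I$. The $\Gamma_i$ are then commuting symmetric matrices and can be diagonalized together by a rotation. Since $C$ is totally symmetric, in the resulting coordinates

$$M=I,\qquad\Gamma_i=\gamma_i\mathbf e_i\mathbf e_i^T,\qquad C[v,v,v]=2\sum_i\gamma_iv_i^3\tag{8}$$

at that point.

#### A.1.2 The midpoint construction

**Theorem 1** (Third-order modification)**.** *For small $\eta$, the functions (1) are smooth in $(x,\eta)$ on a fixed neighborhood of $\overline B$, satisfy (2), and have residual*

$$\frac{\eta^3}{12}Q[W,W,W]+O(\eta^4).$$

*They form a modified problem with bounded condition number and error $O(\eta^3)$.*

*Proof.* On a slightly larger ball, $F_\eta$ is a smooth perturbation of the identity, so (1) defines a smooth family $R_\eta$. Put $y=F_\eta(x)$ and $\bar x=(x+y)/2$. Since $y-x=-\eta W+O(\eta^2)$, expansion at $y$ gives

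$$R_\eta=R+\frac\eta2f+\frac{\eta^2}4W^TMW+O(\eta^3).$$

This proves (2) and the smoothness of $f_\eta$ at $\eta=0$.

Differentiating (1) gives $DF_\eta^T\nabla R_\eta(y)=(I+DF_\eta^T)\nabla R(\bar x)-\nabla\Psi(x)$. Hence

$$e=\nabla R_\eta(y)-\nabla\Psi(x)=(I+DF_\eta^{-T})\big(\nabla R(\bar x)-\nabla\Psi(x)\big).\tag{9}$$

The curve $x(t)=F_t(x)$ is the image under $q$ of a straight line. It is therefore a geodesic, with $M\ddot x=-\frac12C[\dot x,\dot x]$ and $\dot x(0)=-W$. For $\theta(t)=\nabla R(x(t))$, it follows that

$$\dot\theta=M\dot x,\qquad\ddot\theta=\tfrac12C[\dot x,\dot x],\qquad\theta^{(3)}=Q[\dot x,\dot x,\dot x].$$

Using $\bar x=x(\eta/2)+O(\eta^2)$ and $y-x=\eta\dot x(\eta/2)+O(\eta^3)$, we obtain

$$\begin{aligned}\nabla R(\bar x)&=\frac{\theta(0)+\theta(\eta)}2-\frac18C(\bar x)[y-x,y-x]+O(\eta^4)\\&=\frac{\theta(0)+\theta(\eta)}2-\frac{\eta^2}4\ddot\theta(\eta/2)+O(\eta^4)\\&=\theta(0)+\frac\eta2\dot\theta(0)-\frac{\eta^3}{24}\theta^{(3)}(0)+O(\eta^4).\end{aligned}$$

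The first two terms equal $\nabla\Psi(x)$, and $\theta^{(3)}(0)=-Q[W,W,W]$. Substitution in (9) completes the proof. □

**Theorem 2** (Exact modification at zero Hessian curvature)**.** *The tensor $Q$ vanishes on $\Omega$ if and only if $R$ has the form (3), up to an affine change of variables and an affine summand. In that case, for every smooth $f$, every ball $B$, and all sufficiently small $\eta$, the modified problem (1) has error zero.*

The classification belongs to the known theory of constant Hessian sectional curvature (Shima, 2007; Furuhata & Kurose, 2013). We include its short proof.

*Proof.* By (7), $Q=0$ exactly when all $\Gamma_i$ are constant. In the coordinates (8), centered at the chosen point, the equations $\partial_iM=2M\Gamma_i$ then give $M=\operatorname{diag}(e^{2\gamma_ix_i})$. This is (3) after rescaling and translation. Conversely, (3) has constant $\Gamma_i$.

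If $\gamma_i\ne0$, the function $e^{\gamma_ix_i}$ is affine along geodesics. Thus $e^{\gamma_iy_i}=e^{\gamma_ix_i}(1-\eta\gamma_iW_i)$, and

$$\partial_iR(\bar x)-\partial_iR(x)=\frac{e^{\gamma_i(x_i+y_i)}-e^{2\gamma_ix_i}}{2\gamma_i}=-\frac\eta2\partial_if(x).$$

If $\gamma_i=0$, the same conclusion follows from $y_i=x_i-\eta\partial_if(x)$. Hence (9) vanishes. □

### A.2 The Lower Bound

We first eliminate the modified objective. We then show that a finite rank condition implies the lower bound, and finally verify that condition.

#### A.2.1 Eliminating the objective

For a vector field $V$, define

$$\mathcal L_VS=\mathrm d\langle\nabla S,\mathrm dV\rangle=\sum_i\mathrm d(\partial_iS)\wedge\mathrm dV_i.$$

This two-form vanishes exactly when $\nabla^2S\,DV$ is symmetric. In particular $\mathcal L_WR=0$, because $\langle\nabla R,\mathrm dW\rangle=\mathrm d(\langle\nabla R,W\rangle-f)$.

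Write $G_\eta=F_\eta^{-1}=\mathrm{id}+\eta W_\eta$. The field $W_\eta$ is smooth in $\eta$, with $W_0=W$. For any modified problem,

$$\langle e\circ G_\eta,\mathrm dG_\eta\rangle=\mathrm d\widetilde R+\eta\langle\nabla\widetilde R,\mathrm dW_\eta\rangle-\mathrm d\big((\widetilde R-\eta\widetilde f)\circ G_\eta\big).$$

Therefore, in the sense of distributions,

$$\eta\,\mathcal L_{W_\eta}\widetilde R=\mathrm d\langle e\circ G_\eta,\mathrm dG_\eta\rangle.\tag{10}$$

Conversely, if $\mathcal L_{W_\eta}\widetilde R=0$, the Poincaré lemma supplies an $\widetilde f$ with zero residual.

This explains the restriction to $d\ge3$. For $d=1$ the equation is empty. For $d=2$, near a point where $DW$ has distinct eigenvalues, it is a single strictly hyperbolic equation, as in Lax (1971). Solving it with the Cauchy data of $R$ gives an exact local modification for small $\eta$.

#### A.2.2 Rigidity implies a lower bound

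Let $\mathcal P$ be the space of polynomials whose monomials have degrees two through five. For smooth $S$, let $S^y\in\mathcal P$ be the corresponding part of its Taylor expansion at $y$. Given a vector field $V$ and a one-form $\alpha$, center the coordinates at $x_0$ and consider

$$\mathcal L_VS-\tau\,\mathrm d\alpha=O(|x|^4),\qquad(S,\tau)\in\mathcal P\times\mathbb R.\tag{11}$$

**Definition 3** (Rigidity)**.** *The pair $(V,\alpha)$ is rigid at $x_0$ if $DV(x_0)$ has $d$ distinct real eigenvalues and the solutions of (11) form a space of dimension at most $d+1$.*

Rigidity is invariant under affine changes of variables and nonzero rescaling of $\alpha$. It persists under small $C^4$ perturbations and small changes of the base point.

If $\ell_1,\dots,\ell_d$ are the left eigenvectors of $DV(x_0)$, viewed as linear functions, then $\mathcal L_V\ell_i^5=20\ell_i^3\,\mathrm d\ell_i\wedge\mathrm d(\ell_iV)=O(|x|^4)$. For $V=W$, the polynomial $R^{x_0}$ also solves (11) with $\tau=0$. Rigidity of $(W,\alpha)$ says that these $d+1$ solutions span all solutions.

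**Proposition 4** (From rigidity to an error bound)**.** *Let $N\ge2$. Suppose that a smooth family $(R_\eta,f_\eta)$, with $R_0=R$, has residual $\eta^N\alpha+O(\eta^{N+1})$, and that $(W,\alpha)$ is rigid at a point of $B$. Then there are $c,\eta_0>0$ such that, for $0<\eta<\eta_0$, every modified problem on $B$ satisfies*

$$\varepsilon\ge c\min\{\eta^N,\ \eta/\log^3(2\kappa)\}.$$

*Proof.* Place the rigid point at the origin, and let $B_s$ be the ball of radius $s$ about it. Constants denoted by $K$ are independent of $\eta$ and of the modified problem.

**Two differential identities.** By (10), $\mathcal L_{W_\eta}R_\eta=\eta^{N-1}\omega_\eta$, where $\omega_\eta$ is smooth and $\omega_0=\mathrm d\alpha$. The three-jet $j_y^3\mathcal L_{W_\eta}S$ is a linear function $T_{y,\eta}(S^y)$. The map $T_{y,\eta}$ annihilates the span $E_{y,\eta}$ of the fifth powers of the left eigenvectors of $DW_\eta(y)$.

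Choose a complement $\mathcal N$ of $\mathbb RR^0\oplus E_{0,0}$ in $\mathcal P$. For $(y,\eta)$ near $(0,0)$ there is a decomposition, with smoothly varying projections,

$$S^y=P+tR_\eta^y+P',\qquad P\in\mathcal N,\quad P'\in E_{y,\eta}.$$

It gives

$$j_y^3\mathcal L_{W_\eta}S=T_{y,\eta}P+\eta^{N-1}t\,j_y^3\omega_\eta.$$

By rigidity, $(P,s)\mapsto T_{y,\eta}P+s\,j_y^3\omega_\eta$ is injective at $(0,0)$. It has a smooth left inverse nearby. Thus $P$ and $\eta^{N-1}t$ are linear functions of $j_y^3\mathcal L_{W_\eta}S$ with smooth coefficients.

Set $h=\Delta S/\Delta R_\eta$. The term $P'$ does not affect $h(y)$ or $\nabla h(y)$, and $R_\eta$ contributes a constant to $h$. Hence $h(y)-t$ and $\nabla h(y)$ are linear functions of $P$. We conclude that

$$\eta^{N-1}h=\mathcal A_\eta\mathcal L_{W_\eta}S,\qquad\nabla h=\mathcal B_\eta\mathcal L_{W_\eta}S\tag{12}$$

on a fixed ball $B_{4\rho}$. Here $\mathcal A_\eta$ and $\mathcal B_\eta$ are differential operators of order at most three, with coefficients smooth in $(y,\eta)$ up to $\eta=0$. Shrinking $\rho$ and $\eta_0$, we may assume that $B_{4\rho}$ and $G_\eta(B_{4\rho})$ lie in $B$. These are identities between linear differential operators, so they hold distributionally for $S=\widetilde R$.

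**Controlling the residual by convexity.** From now on let $S=\widetilde R$, and let $\epsilon>0$ be any upper bound for its error. Put $\mu(s)=\int_{B_s}\Delta S$. A convex function satisfies

$$\sup_{B(y,\epsilon)}|\nabla S|\le K\epsilon^{-d-1}\int_{B(y,2\epsilon)}|S|$$

(Evans & Gariepy, 1992, Section 6.3). Subtract an affine function so that $S$ and $\nabla S$ have mean zero on $B(y,2\epsilon)$. Two applications of the Poincaré inequality, together with $|\nabla^2S|\le\Delta S$, give

$$\sup_{|y'-y|\le\epsilon}|\nabla S(y')-\nabla S(y)|\le K\epsilon^{1-d}\int_{B(y,2\epsilon)}\Delta S.$$

Now $e(G_\eta(y))=\nabla S(y)-\nabla S(y')$, where $y'=\widetilde F(G_\eta(y))$ is within $\epsilon$ of $y$. By Fubini's theorem,

$$\int_{B_s}|e\circ G_\eta|\le K\epsilon\,\mu(s+2\epsilon)\qquad\text{if }s+2\epsilon\le4\rho.\tag{13}$$

**Growth between concentric balls.** Let $\rho\le s\le2\rho$ and $2\epsilon\le r\le\rho/2$. Take a radial cutoff $0\le\chi\le1$, equal to one on $B_s$ and supported in $B_{s+r}$, with $|\nabla^j\chi|\le Kr^{-j}$ for $j\le4$. Fix a smooth radial $\chi_0$ supported in $B_\rho$ with integral one. Define

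$$w=\chi-\Big(\int\chi\Big)\chi_0,\qquad Y(y)=\frac{y}{|y|^d}\int_0^{|y|}w(t)\,t^{d-1}\,dt.$$

Then $Y$ is smooth, $\operatorname{div}Y=w$, and $Y$ is supported in $B_{s+r}$. The radial integration gains one derivative, so $\|Y\|_{C^4}\le Kr^{-3}$. Since $h\ge0$,

$$\mu(s)\le K\int\chi h\le K\Big|\int\chi_0h\Big|+K\big|\langle\nabla h,Y\rangle\big|.$$

Insert (12) and (10), move the four derivatives onto the test functions, and use (13). This gives

$$\mu(s)\le K_1\epsilon\big(\eta^{-N}+\eta^{-1}r^{-3}\big)\mu(s+2r).$$

Suppose that $\epsilon\le\eta^N/(4K_1)$, and choose $r=(4K_1\epsilon/\eta)^{1/3}$. For small $\eta_0$, this satisfies $2\epsilon\le r\le\rho/2$. Then $\mu(s)\le\frac12\mu(s+2r)$, and iteration yields

$$2^{\lfloor\rho/(2r)\rfloor}\le\frac{\mu(2\rho)}{\mu(\rho)}\le2^d\kappa.$$

Thus $r^{-1}\le K\log(2\kappa)$, which means $\epsilon\ge c\eta/\log^3(2\kappa)$. Letting $\epsilon$ decrease to $\varepsilon$ proves the proposition. □

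#### A.2.3 Checking rigidity degree by degree

Choose centered coordinates with $DV(0)=\operatorname{diag}(a_1,\dots,a_d)$, where the $a_i$ are distinct. A superscript $[m]$ denotes the homogeneous part of degree $m$. Equation (11) says that, for $m=2,\dots,5$,

$$\sum_ia_i\,\partial_iS^{[m]}\mathrm dx_i+\sum_{j=2}^{m-1}\langle\nabla S^{[j]},\mathrm dV^{[m+1-j]}\rangle-\tau\alpha^{[m-1]}\quad\text{is closed}.\tag{$E_m$}$$

The exterior derivative of the first sum has coefficients $(a_j-a_i)\partial_i\partial_jS^{[m]}$. Thus $(E_m)$ determines $S^{[m]}$ from the lower terms and $\tau$, up to pure powers $x_i^m$.

For distinct $i,j,k$, define

$$\Lambda_{ijk}\omega=\sum_{\rm cyc}(a_j-a_k)\partial_j\partial_k\omega_i,$$

where the sum is over cyclic permutations of $(i,j,k)$. This operator annihilates closed forms and the first sum in $(E_m)$. Call $S$ *separable* if it is a sum of functions of single coordinates. For separable $S$ and any vector field $Y$, the product rule gives

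$$\Lambda_{ijk}\langle\nabla S,\mathrm dY\rangle=-\sum_{\rm cyc}(a_j-a_k)\,\partial_i^2S\;\partial_j\partial_kY_i.\tag{14}$$

We abbreviate

$$v^i_{jk}=\partial_j\partial_kV_i(0),\qquad(b_1,b_2,b_3)=(a_2-a_3,\ a_3-a_1,\ a_1-a_2).$$

#### A.2.4 Nonzero Hessian curvature gives rigidity

**Lemma 5** (Choice of frame)**.** *Let $d\ge3$. At a point where $C\ne0$ and $Q\ne0$, there is an $M$-orthonormal frame with $C_{123}\ne0$ and $Q_{1123}\ne0$.*

*Proof.* Both entries are analytic functions on the connected group $SO(d)$. It suffices to show that neither vanishes identically.

We use a classical rigidity argument on the sphere. Suppose a symmetric tensor $H$ satisfies $H[z,\dots,z,v,w]=0$ for all orthonormal $z,v,w$. The spherical Hessian of $\varphi(z)=H[z,\dots,z]$ is then a scalar multiple of the metric. Equivalently, $\mathrm d(\nabla_{\rm sph}\varphi+\varphi z)=\lambda\,\mathrm dz$ for a function $\lambda$. Differentiating gives $\mathrm d\lambda\wedge\mathrm dz=0$. The sphere has dimension at least two, so $\lambda$ is constant. Integrating and pairing with $z$ gives $\varphi(z)=\lambda+\langle v_0,z\rangle$.

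If $C_{123}$ vanished in every frame, parity would give $C[z,z,z]=|z|^2\langle v_0,z\rangle$. Comparing the mixed monomials with (8) forces $v_0=0$, contrary to $C\ne0$.

If $Q_{1123}$ vanished in every frame, we would have $Q[z,z,z,z]=\lambda|z|^4$ with $\lambda\ne0$. For $i\ne j$, take the $(i,j)$ entry of $\partial_j[\Gamma_i,\Gamma_j]=0$ in the coordinates (8). By (7),

$$0=\gamma_jQ_{iijj}+\gamma_iQ_{ijjj}=\lambda\gamma_j/3.$$

Again $C=0$, a contradiction. □

**Lemma 6** (A rigid objective)**.** *At a point as in Lemma 5, there is a polynomial $f$ of degree at most five, with a nondegenerate local minimum there, for which $(W,Q[W,W,W])$ is rigid.*

*Proof.* Use the frame of Lemma 5, centered at the point, and set $V=W$ and $\alpha=Q[W,W,W]$. Take distinct $a_i>0$ and

$$f=\frac12\sum_ia_ix_i^2+f^{[3]}+t_4\,x_1x_2^2x_3+t_5\,x_1^2x_2x_3^2.$$

Then $W^{[m]}$ equals $\nabla f^{[m+1]}$ plus terms depending on lower parts of $f$. The form $\alpha$ starts in degree three, and $\alpha^{[3]},\alpha^{[4]}$ do not depend on $t_4,t_5$. For distinct indices,

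$$v^i_{jk}=\partial_{ijk}f(0)-(a_j+a_k)C_{ijk}.$$

Fix $f^{[3]}$ so that all these numbers are nonzero.

By $(E_2)$, $S^{[2]}=\frac12\sum_ih_ix_i^2$. We choose $t_4,t_5$ so that every solution with $h_1=0$ has $\tau=0$ and is a sum of fifth powers. This gives the dimension bound $d+1$.

Let $\mathcal V$ be the space of tuples $(S^{[2]},S^{[3]},S^{[4]},\tau)$ satisfying $(E_2)$–$(E_4)$, with $h_1=0$ and no pure powers in $S^{[4]}$. It does not depend on $t_5$. Applying $\Lambda_{123}$ to the form in $(E_5)$ gives a quadratic polynomial. Let $\sigma_{12}$ and $\sigma_{13}$ be its coefficients of $x_1x_2$ and $x_1x_3$. By (14), pure fourth powers contribute to neither. Every solution with $h_1=0$ therefore determines an element of $\mathcal V$ on which both functionals vanish.

**The quadratic part.** Applying (14) to $(E_3)$ gives

$$\sum_{\rm cyc}(a_j-a_k)v^i_{jk}h_i=0.\tag{15}$$

Put $\lambda=b_1h_1+b_2h_2+b_3h_3$. For the triple $\{1,2,3\}$, we have $v^i_{jk}=t+a_iC_{123}$ with a common number $t$. If $h_1=\lambda=0$, then (15) gives

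$$b_2h_2+b_3h_3=a_2b_2h_2+a_3b_3h_3=0,$$

so $h_2=h_3=0$. The triples $\{1,2,l\}$ then give $h_l=0$ for all $l$. Thus $\mathcal V_0=\mathcal V\cap\ker\lambda$ is the subspace where $S^{[2]}=0$. In particular, $\mathcal V_0$ does not depend on $t_4$.

**Choosing $t_4$.** On $\mathcal V_0$, equation $(E_3)$ gives $S^{[3]}=\frac16\sum_is_ix_i^3$, and $(E_4)$ gives

$$-\sum_{\rm cyc}(a_j-a_k)v^i_{jk}s_ix_i=\tau\Lambda_{ijk}\alpha^{[3]}.$$

Hence $\tau$ determines $S^{[3]}$, and then $S^{[4]}$, so $\dim\mathcal V_0\le1$. The coefficient of $x_1$ in $\Lambda_{123}\alpha^{[3]}$ is

$$6a_1Q_{1123}(b_1a_2a_3+b_2a_3a_1+b_3a_1a_2)=-6a_1Q_{1123}b_1b_2b_3\ne0.$$

A nonzero element of $\mathcal V_0$ therefore has $s_1\ne0$. By (14), its value of $\sigma_{12}$ is affine in $t_4$, with slope $-2b_1s_1$. Choose $t_4$ so that $\sigma_{12}$ is injective on $\mathcal V_0$.

**Choosing $t_5$.** Now $\lambda$ is injective on $\mathcal V\cap\ker\sigma_{12}$, so this space has dimension at most one. By (14), the term containing $t_5$ adds $-4t_5\lambda x_1x_3$ to the quadratic polynomial above. It leaves $\sigma_{12}$ unchanged. We may therefore choose $t_5$ so that

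$$\mathcal V\cap\ker\sigma_{12}\cap\ker\sigma_{13}=\{0\}.$$

A solution with $h_1=0$ now has $\tau=0$, $S^{[2]}=S^{[3]}=0$, and separable $S^{[4]}$. Applying (14) to $(E_5)$ and using $v^i_{jk}\ne0$ gives $S^{[4]}=0$. Finally, $(E_5)$ makes $S^{[5]}$ separable. □

**Theorem 7** (Third-order barrier)**.** *Let $d\ge3$, and suppose $Q$ does not vanish identically on $B$. There are a point $x_0\in B$ and a nonzero polynomial $\Pi$ in the derivatives of orders one through five at $x_0$ with the following property. If $f$ is smooth and $\Pi(f)\ne0$, there are $c,\eta_0>0$ such that every modified problem on $B$ satisfies (4) for $0<\eta<\eta_0$. These objectives include some with a nondegenerate local minimum at $x_0$.*

*Proof.* The tensor $C$ cannot vanish throughout an open set on which $Q\ne0$. Choose $x_0\in B$ where both are nonzero.

The eigenvalues of $DW$ are real, since $M\,DW=\nabla^2f-C[W]$ is symmetric. For $\alpha=Q[W,W,W]$, the matrix of the linear system (11) is polynomial in the first five derivatives of $f$ at $x_0$. Choose a minor that certifies the rank bound for the objective of Lemma 6. Let $\Pi$ be its product with the discriminant of the characteristic polynomial of $DW(x_0)$. Then $\Pi$ is nonzero, and $\Pi(f)\ne0$ implies rigidity. Apply Proposition 4 with $N=3$ to the family of Theorem 1. □

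### A.3 Least Squares

**Theorem 8** (Fourth order is optimal for least squares)**.** *Consider (5), and balls $B$ with closure in the positive orthant.*

*(a) For all data, every $B$, and small $\eta$, there is a modified problem with bounded condition number and error $O(\eta^4)$.*

*(b) Let $n\ge2$ and $d\ge3$. For Lebesgue-almost every $(Z,\beta)$ and every $B$, there are $c,\eta_0>0$ such that every modified problem on $B$ satisfies (6) for $0<\eta<\eta_0$.*

#### A.3.1 The fourth-order construction

*Proof of (a).* Products of vectors are componentwise in this proof, and each one-form is summed over its coordinate index. Put

$$A=Z^TZ,\qquad g=\nabla f,\qquad z=xg,\qquad h=Az,\qquad k=A(xg^2).$$

For $y=F_\eta(x)=x(1-\eta g/2)^2$,

$$y=x-\eta z+\frac{\eta^2}4xg^2,\qquad g(y)=g-\eta h+\frac{\eta^2}4k.$$

Write $\Theta(S)=\langle\nabla S(y)-\nabla S(x),\mathrm dx\rangle$, and let $\equiv$ denote equality modulo differentials of polynomials. Set $\omega_j=xg^j\,\mathrm dg$ and $\nu=xg^2\,\mathrm dh$. Since $g^{j+1}\mathrm dx\equiv-(j+1)\omega_j$,

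$$\Theta(R)=2\log(1-\eta g/2)\,\mathrm dx\equiv\frac{\eta^2}2\omega_1+\frac{\eta^3}4\omega_2+\frac{\eta^4}8\omega_3+O(\eta^5),$$

$$\Theta(f)=(y-x)\,\mathrm dg=-\eta\omega_1+\frac{\eta^2}4\omega_2.$$

Consider the polynomials

$$P_1=\sum_ix_ig_i^2,\qquad P_2=z^TAz,\qquad P_3=\sum_ix_ig_i^3.$$

Their gradients are $g^2+2h$, $2gh+2A(xh)$, and $g^3+3k$. Expanding

$$\Theta(P_1)=(g(y)^2-g^2)\,\mathrm dx+2(y\,g(y)-z)\,\mathrm dg,$$

and using $h\,\mathrm dz\equiv0$ and $k\,\mathrm dz=\nu$, gives

$$\Theta(P_1)\equiv-2\eta\omega_2+\eta^2\big(h^2\mathrm dx+2zh\,\mathrm dg+\tfrac12\nu+\tfrac12\omega_3\big)+O(\eta^3).$$

For the other two, use $\Theta(P)=-\eta\langle z,\mathrm d\nabla P\rangle+O(\eta^2)$. The relations $2h\,\mathrm d(xh)\equiv h^2\mathrm dx$ and $h\,\mathrm d(xg^2)\equiv-\nu$ give

$$\Theta(P_2)\equiv-\eta(h^2\mathrm dx+2zh\,\mathrm dg+2\nu)+O(\eta^2),\qquad\Theta(P_3)\equiv-3\eta(\omega_3-\nu)+O(\eta^2).$$

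Thus $\Theta(P_1+\eta P_2+\frac\eta2P_3)\equiv-2\eta\omega_2-\eta^2\omega_3+O(\eta^3)$. Define

$$R_\eta=R+\frac\eta2f+\frac{3\eta^2}{16}\Big(P_1+\eta P_2+\frac\eta2P_3\Big).$$

In $\Theta(R_\eta)$, the coefficients of $\eta^2\omega_1$, $\eta^3\omega_2$, and $\eta^4\omega_3$ are

$$\tfrac12-\tfrac12=0,\qquad\tfrac14+\tfrac18-\tfrac38=0,\qquad\tfrac18-\tfrac3{16}=-\tfrac1{16}.$$

Use $\omega_3\equiv-\frac14g^4\mathrm dx$, and collect the discarded exact forms as $-\eta\,\mathrm df_\eta$. Then $f_\eta=f+O(\eta)$ is polynomial in $(x,\eta)$, and the residual of $(R_\eta,f_\eta)$ is

$$\frac{\eta^4}{64}\,g^4+O(\eta^5).\tag{16}$$

This proves (a). □

#### A.3.2 The fourth-order obstruction

*Proof of (b).* Let $\alpha=\sum_i(\partial_if)^4\mathrm dx_i$. Both $W$ and $\alpha$ are polynomial in $(Z,\beta,x)$. As in Theorem 7, a single rigid example produces a nonzero polynomial in these variables whose nonvanishing implies rigidity. For almost every $(Z,\beta)$, rigid points are then dense in the orthant. Proposition 4 and (16) give (6).

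Appending zero rows to the data does not change $f$. It therefore suffices to find one rigid example with $n=2$ for each $d\ge3$.

**A limiting problem in three variables.** Choose an orthonormal basis $u_1,u_2,u_3$ with sum $\sqrt3\,\mathbf e_1$. Let $H$ have these eigenvectors, with eigenvalues $(a_1,a_2,a_3)=(0,1,2)$. Set

$$x=(1+w_1,\ \delta^{-2}+\delta^{-1}w_2,\ \delta^{-2}+\delta^{-1}w_3),\qquad f=\tfrac12w^THw.$$

For $\delta>0$, this is a least-squares objective with a $2\times3$ data matrix of rank two. In the coordinates $w$, as $\delta\to0$,

$$W\to Hw+w_1(Hw)_1\mathbf e_1,\qquad\alpha\to(Hw)_1^4\,\mathrm dw_1.$$

Write $w=\sqrt3\sum_iz_iu_i$, and put

$$\xi=z_1+z_2+z_3,\qquad\zeta=z_2+2z_3,\qquad\phi=\xi\zeta.$$

The limiting pair becomes $V_i=a_iz_i+\phi/3$ and $\alpha=\zeta^4\mathrm d\xi$. We show that it is rigid at zero. The same then holds for small $\delta>0$.

**Rigidity of the limit.** Let $(S,\tau)$ solve (11). Set $\partial=\frac13(\partial_1+\partial_2+\partial_3)$ and $U=\partial S$. Subscripts on $U$ and $\phi$ denote derivatives, so that

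$$\phi_i=\zeta+a_i\xi,\qquad\phi_{ij}=a_i+a_j,\qquad\partial\phi_i=1+a_i.$$

We have $\langle\nabla S,\mathrm dV\rangle=\sum_ia_i\partial_iS\,\mathrm dz_i+U\,\mathrm d\phi$. Applying $\partial$ to (11) gives

$$(a_i-a_j)U_{ij}=\partial(U_i\phi_j-U_j\phi_i)+O(|z|^2).\tag{17}$$

Applying $\Lambda_{123}$ to $(E_2)$–$(E_5)$, with $(b_1,b_2,b_3)=(-1,2,-1)$, gives

$$-\phi_1U_{23}+2\phi_2U_{13}-\phi_3U_{12}+3U_1-4U_2+U_3=-24\tau\zeta^2+O(|z|^3).\tag{18}$$

Impose the single condition $U_1(0)=0$. The constant term of (18) gives $\nabla U(0)=t(0,1,4)$ for some $t$. The constant terms of (17) determine the off-diagonal second derivatives, and the linear terms of (18) determine the diagonal ones:

$$\nabla^2U(0)=t\begin{pmatrix}0&1&2\\1&2&5\\2&5&16\end{pmatrix},\qquad\nabla\partial U(0)=t\Big(1,\frac83,\frac{23}3\Big).$$

Differentiating (17) at zero gives

$$(a_i-a_j)U_{ijk}=(a_j+a_k)\partial U_i-(a_i+a_k)\partial U_j+(1+a_j)U_{ik}-(1+a_i)U_{jk}.$$

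In particular,

$$U_{113}(0)=0,\qquad U_{122}(0)=\tfrac23t,\qquad U_{123}(0)=\tfrac{10}3t.$$

The coefficient of $z_1z_2$ in (18) now reads

$$0=2U_{123}(0)+4U_{113}(0)-6U_{122}(0)=\tfrac83t.$$

Thus $t=0$, and $\partial S^{[2]}=\partial S^{[3]}=0$.

A separable homogeneous polynomial of degree at least two that is annihilated by $\partial$ is zero. Equations $(E_2)$ and $(E_3)$ therefore give $S^{[2]}=S^{[3]}=0$, and $(E_4)$ makes $S^{[4]}$ separable. By (14), the quadratic part of the left side of (18) is then a combination of the $z_i^2$. The coefficient of $z_2z_3$ forces $\tau=0$. Since $v^i_{jk}=(a_j+a_k)/3\ne0$, we also get $S^{[4]}=0$. Only pure fifth powers remain, which proves rigidity.

**Adding variables.** Fix a rigid three-variable example $(Z',\beta,x_0')$ with $Z'$ of rank two. After moving $x_0'$ slightly, assume $Z'x_0'\ne\beta$. Let $W'$ be its vector field, and let $J=DW'(x_0')$ have eigenvalues $a_i$ and eigenvectors $r_i$. At least two of the $Z'r_i$ are nonzero; label them $1$ and $2$. Choose $v\in\mathbb R^2$ so that $g(x')=\langle v,Z'x'-\beta\rangle$ satisfies

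$$g_0=g(x_0')\ne0,\qquad g_1=Dg\,r_1\ne0,\qquad g_2=Dg\,r_2\ne0.$$

Take $Z=[Z',s_4v,\dots,s_dv]$, and write $x_l=\delta z_l$ for $l\ge4$. As $\delta\to0$, the form $\alpha$ converges to the three-variable form, and $W$ converges to

$$V(x',z)=\big(W'(x'),\ s_4z_4g(x'),\dots,s_dz_dg(x')\big).$$

Use the base point $(x_0',1,\dots,1)$. For large distinct $s_l$, the eigenvalues $a_1,a_2,a_3,s_4g_0,\dots,s_dg_0$ are distinct.

For $j=1,2$, the eigenvector extending $r_j$ has $z_l$-component $s_lg_j/(a_j-s_lg_0)$. The left eigenvector for $s_lg_0$ is

$$\mathrm dz_l+s_lDg\,(s_lg_0I-J)^{-1}\mathrm dx',$$

whose coefficients stay bounded as $s_l\to\infty$. Hence, in the corresponding eigenvector coordinates,

$$v^l_{12}=-2s_lg_1g_2/g_0+O(1).$$

Fix the $s_l$ large enough that all these numbers are nonzero.

Call the centered eigenvector coordinates $w_1,\dots,w_d$. The first three depend only on $x'$. Thus $\alpha$ and the first three components of $V$ involve only $w'=(w_1,w_2,w_3)$.

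Let $(S,\tau)$ solve (11), and suppose inductively that the parts of $S$ of degree below $m$ depend only on $w'$. Equation $(E_m)$ gives

$$S^{[m]}=P(w')+\sum_{l\ge4}c_lw_l^m.$$

If $m\le4$, apply $\Lambda_{l12}$ to $(E_{m+1})$. It annihilates every form involving only $w'$, so (14) gives $c_lv^l_{12}=0$. Hence $c_l=0$, and the induction continues.

Every solution is therefore a three-variable solution plus a combination of $w_4^5,\dots,w_d^5$. The solution space has dimension at most $4+(d-3)=d+1$. The limiting pair is rigid, and so is the least-squares pair for small $\delta>0$. □
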